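# Fast Learning Rate Transfer in Deep Nonlinear Networks at Growing Training Horizons: Three Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the training horizon $T$ grows with the width $n$, fast learning-rate transfer has been proved only for models with fixed features. We study fully connected networks of any depth with a smooth activation, all layers trained by full-batch gradient descent under $\mu$P. Our hypotheses concern only the infinite-width limit: it converges with bounded moments to a linearly stable interpolating solution, and its optimal learning rate is nondegenerate. (i) We prove that predictions, kernels and their learning-rate derivatives stay within $O_p(n^{-1/2})$ of their limits, uniformly over all training steps. (ii) We identify three types of optimum and give a necessary and sufficient condition for fast transfer in each. The thresholds are $T\asymp n$, $T\asymp\sqrt n$ and $T\asymp\log n$. (iii) We show that each type occurs for tanh networks on an open set of data. Only the $\sqrt n$ type is possible with fixed features.

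## 1 Introduction

### 1.1 Background and Motivation

Large networks are too expensive to tune directly, so their learning rates are often chosen on a narrow proxy and reused. Under the maximal update parametrization ($\mu$P; Yang and Hu, 2021), training has an infinite-width limit in which features are learned, and this procedure works well in practice (Yang et al., 2021). Ghosh, Wu and Bietti (2025) made its success quantitative. They call transfer *fast* if the loss caused by reusing the proxy's learning rate is negligible against the difference between the tuned losses at the two widths.

For a fixed number $T$ of steps, Hayou (2026) proved that the optimal learning rate converges in deep linear networks. Wen et al. (2026) obtained sharp rates for deep networks with polynomial activations.

In practice $T$ grows with $n$, and two works address this regime. Wen et al. (2026) analyze sketched linear regression. Sakai and Imaizumi (2026) analyze a linear network with one trainable matrix, and prove fast transfer when $T=o(\sqrt n)$. Both models are linear in their trainable parameters, so neither learns features. Sakai and Imaizumi name deep and nonlinear networks as the next step. Wen et al. point to the obstacle: tensor program theory covers only a bounded number of steps. This leads to our question.

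> *In a deep nonlinear network that learns features, how long can training run before learning-rate transfer stops being fast?*

### 1.2 This Study

We fix a data set and search over an interval of learning rates on which infinite-width training converges (Definition 2.2). Features and kernel may move by order one. Our contributions are as follows.

- **A finite-width bound at all horizons.** Predictions and kernels have error $O_p(n^{-1/2})$, together with any fixed number of learning-rate derivatives, simultaneously for all steps and all learning rates in the interval (Theorem 3.3).
- **Necessary and sufficient conditions for fast transfer.** For the training loss, a nondegenerate optimum is *stationary*, *balanced* or *cancelling*. Transfer is fast if and only if $T=o(n)$, $T=o(\sqrt n)$ or $Q^{2T}=o(T\sqrt n)$, respectively, where $Q>1$ is a ratio of eigenvalues (Theorem 3.4). For a validation loss with a nondegenerate optimum, no upper bound on $T$ is needed (Corollary 3.5).
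- **Occurrence of all three types.** For tanh networks, we verify all hypotheses on open sets of data of each type (Theorem 3.6).

The result of Sakai and Imaizumi, for a nonsingular Gram matrix, belongs to the balanced case, and their condition turns out to be necessary. Feature learning can extend the range of fast transfer from $\sqrt n$ to $n$, and it can also shrink it to $\log n$. Further related work is discussed in Appendix A.

## 2 Problem Setup and Transfer Framework

### 2.1 Model and exact loss dynamics

Fix inputs $x_1,\dots,x_m\in\mathbb R^d$, labels $y\in\mathbb R^m$ and a depth $L\ge1$. The activation $\sigma$ is smooth, with bounded derivatives of every positive order. Examples are tanh, GELU, softplus and the identity.

On $\mathbb R^n$, write $\langle u,v\rangle=u^\top v/n$, $\|u\|^2=\langle u,u\rangle$ and $u\otimes v=uv^\top/n$. For weights $\theta=(U,W^2,\dots,W^L,v)$, the forward and backward passes are
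$$h^1_a=Ux_a,\qquad x^l_a=\sigma(h^l_a),\qquad h^{l+1}_a=W^{l+1}x^l_a,\qquad f_a=\langle v,x^L_a\rangle,$$
$$g^L_a=v,\qquad \delta^l_a=\sigma'(h^l_a)\odot g^l_a,\qquad g^{l-1}_a=(W^l)^\top\delta^l_a .$$

Initially $W^l$ has $\mathcal N(0,1/n)$ entries, $U=d^{-1/2}\tilde UM$ and $v=\nu\tilde v$. Here $\tilde U$ and $\tilde v$ have $\mathcal N(0,1)$ entries, all entries are independent, and $M$ is a symmetric $d\times d$ matrix. Put $\omega=(M,\nu)$. We always train from $\omega_0=(I_d,1)$; nearby values are only used in the analysis.

Given fixed multipliers $\gamma_l\ge0$, set
$$J_a(\theta)=\big(\gamma_1\delta^1_ax_a^\top,\ (\gamma_l\,\delta^l_a\otimes x^{l-1}_a)_{2\le l\le L},\ \gamma_{L+1}x^L_a\big).$$
Gradient descent under $\mu$P on $(2m)^{-1}|f-y|^2$ is
$$\theta_{t+1}=\theta_t+\sum_{b=1}^m u_{t,b}J_b(\theta_t),\qquad u_t=-\frac\eta m\chi_t,\qquad \chi_t=f(\theta_t)-y.\tag{1}$$
We call $u_t$ the *control*. The tangent kernel $K_{ab}=Df_a[J_b]$ is the symmetric matrix
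$$K_{ab}=\gamma_1\langle\delta^1_a,\delta^1_b\rangle x_a^\top x_b+\sum_{l=2}^L\gamma_l\langle\delta^l_a,\delta^l_b\rangle\langle x^{l-1}_a,x^{l-1}_b\rangle+\gamma_{L+1}\langle x^L_a,x^L_b\rangle .$$
The model of Sakai and Imaizumi is the case $L=2$, $\sigma=\mathrm{id}$, $\gamma=(0,1,0)$.

Write $K_t=K(\theta_t)$. For $z\in\mathbb R^m$, let $F_t(z)$ and $\mathcal K_t(z)$ be $f$ and $K$ evaluated at $\theta_t+\sum_bz_bJ_b(\theta_t)$. Since $DF_t(0)=K_t$, Taylor's formula gives the following.

**Proposition 2.1 (Exact loss dynamics).** *With $\bar K_t=\int_0^1DF_t(\tau u_t)\,d\tau$, we have*
$$\chi_{t+1}=(I-\eta\bar K_t/m)\chi_t,\tag{2}$$
$$\bar K_t-K_t=\int_0^1(1-\tau)D^2F_t(\tau u_t)[u_t]\,d\tau,\qquad K_{t+1}-K_t=\int_0^1D\mathcal K_t(\tau u_t)[u_t]\,d\tau .\tag{3}$$

Finitely many validation inputs can be included as extra samples whose controls are zero. They add rows to $f$, $K$ and $\bar K$. We add a subscript $n$ or $\infty$ when the width matters.

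### 2.2 Infinite-width dynamics and regular learning rates

We recall the limit of (1), due to Yang and Hu (2021); see also Bordelon and Pehlevan (2022). An index $i=(t,a)$ records a *round* $t_i=t$ and a sample, and we write $x_i=x_a$ and $u_i=u_{t,a}$. In each layer, a coordinate of $(h,x,g,\delta)$ is described by
$$H_i=\xi_i+\sum_{t_j<t_i}P_{ij}\Delta_j,\quad X_i=\sigma(H_i),\quad G_i=\zeta_i+\sum_{t_j\le t_i}Q_{ij}X_j,\quad \Delta_i=\sigma'(H_i)G_i .\tag{4}$$
The *inputs* $\xi^l,\zeta^l$ are independent centered Gaussian families. For $2\le l\le L$,
$$\mathbb E\,\xi^l_i\xi^l_j=\mathbb E\,X^{l-1}_iX^{l-1}_j,\qquad P^l_{ij}=\mathbb E\frac{\partial X^{l-1}_i}{\partial\zeta^{l-1}_j}+\gamma_lu_j\,\mathbb E\,X^{l-1}_iX^{l-1}_j,$$
$$\mathbb E\,\zeta^{l-1}_i\zeta^{l-1}_j=\mathbb E\,\Delta^l_i\Delta^l_j,\qquad Q^{l-1}_{ij}=\mathbb E\frac{\partial\Delta^l_i}{\partial\xi^l_j}+\mathbf 1_{t_j<t_i}\gamma_lu_j\,\mathbb E\,\Delta^l_i\Delta^l_j .$$
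The expected derivatives are called *responses*. In the first layer, $\xi^1_i=d^{-1/2}Z^\top Mx_i$ and $P^1_{ij}=\gamma_1u_jx_i^\top x_j$. In the last, $\zeta^L_i=\nu Z'$ and $Q^L_{ij}=\mathbf 1_{t_j<t_i}\gamma_{L+1}u_j$. Here $Z,Z'$ are standard Gaussian. The limiting prediction is $\mathbb E\,G^L_iX^L_i$.

We use the master theorem (Yang and Hu, 2021, Theorem 7.4). For a fixed finite tensor program with pseudo-Lipschitz nonlinearities, it states that coordinate averages of pseudo-Lipschitz functions converge almost surely to the expectations under the limiting recursion, which for (1) is (4).

**Definition 2.2.** A learning rate $\eta$ is *regular* if the infinite-width run satisfies:

- **(R1)** $\chi_t\to0$ geometrically, and $K_t\to K_*$ with $0\prec\eta K_*/m\prec2I$.
- **(R2)** There is $C$ such that $\|H^l_i\|_p+\|G^l_i\|_p\le Cp^C$ for all $i$, $l$ and $p\ge2$.

Condition (R1) says that training reaches a linearly stable interpolating solution. Condition (R2) says that preactivations and backpropagated signals stay of order one.

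A *problem* consists of the data, the multipliers and the activation. Activations converge if they converge locally uniformly with common bounds on each derivative.

**Proposition 2.3.** *Regularity is an open condition in the problem and in $(\eta,\omega)$. If $L=1$ or $\sigma$ is linear, then (R1) implies (R2).*

### 2.3 Optimal learning rates and transfer quantities

Fix a compact interval $\mathcal I\subset(0,\infty)$. For $n\le\infty$, let $\phi_{n,T}(\eta)=(2m)^{-1}|\chi_{n,T}|^2$, and let $\eta_{n,T}$ be its smallest minimizer on $\mathcal I$. Put $\Phi_T=\phi_{\infty,T}(\eta_{\infty,T})$. As in Ghosh et al. (2025) and Sakai and Imaizumi (2026), define
$$a_{n,T}=|\phi_{n,T}(\eta_{n,T})-\Phi_T|,\qquad b_{n,T}=|\eta_{n,T}-\eta_{\infty,T}|,\qquad c_{n,T}=\phi_{\infty,T}(\eta_{n,T})-\Phi_T .$$
Transfer is *fast* along $T=T_n$ if $c_{n,T}=o_p(a_{n,T})$. We write $Y_n=\Theta_p(s_n)$ if both $Y_n/s_n$ and $s_n/Y_n$ are $O_p(1)$.

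## 3 Main results

### 3.1 Long-horizon structure of the infinite-width objective

Whenever the kernel converges, (2) can be written as
$$\chi_{t+1}=(B+E_t)\chi_t,\qquad B=I-\eta K_*/m,\qquad E_t=\eta(K_*-\bar K_t)/m.\tag{5}$$
At a regular learning rate, $E_t$ decays geometrically (Appendix B.4).

Let $r_1,r_2,\dots$ be the eigenvalues of $B$ in order of decreasing modulus, with unit eigenvectors $e_j$. Set $r_j=0$ for $j>m$. Define the *decay factor* and the *amplitudes*
$$q(\eta)=\limsup_{t\to\infty}|\chi_{\infty,t}|^{1/t},\qquad \alpha_j(\eta)=\lim_{t\to\infty}r_j^{-t}e_j^\top\chi_{\infty,t}.$$
Appendix D shows that $q$ is lower semicontinuous and that the amplitudes used below exist. Primes denote $\eta$-derivatives along smooth branches.

**Definition 3.1.** An interior minimizer $\eta_*$ of $q$ is

- **stationary** if $|r_1|>|r_2|$, $\alpha_1\ne0$ and $|r_1|''>0$;
- **balanced** if $r_1=-r_2$, $|r_2|>|r_3|$, $\alpha_1\alpha_2\ne0$ and $|r_1|'\,|r_2|'<0$;
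- **cancelling** if $|r_1|>|r_2|>|r_3|$, $\alpha_1=0$, $\alpha_1'\ne0$ and $\alpha_2\ne0$.

In the first case, the slowest mode has a smooth best rate. In the second, two modes compete. In the third, one particular learning rate leaves the slowest mode unexcited. Any other interior minimizer requires two scalar equations to hold at the same $\eta$, counting a repeated eigenvalue of a symmetric matrix as two.

In the three cases, $\eta_*$ is a simple root of $(\log|r_1|)'$, $\log|r_1/r_2|$ and $\alpha_1$, respectively. Hence $\eta_*$ and $q_*=q(\eta_*)>0$ extend to differentiable functions of $\omega$ near $\omega_0$.

**Assumption 3.2.** Every $\eta\in\mathcal I$ is regular. The function $q$ has a unique minimizer $\eta_*$ on $\mathcal I$, which is interior and of one of the three types. Moreover $\nabla_\omega\eta_*\ne0$ and $\nabla_\omega q_*\ne0$ at $\omega_0$.

The last condition says that the optimum responds to the covariance of the initialization. It is used only for lower bounds on fluctuations.

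### 3.2 Finite-width fluctuations at all horizons

**Theorem 3.3 (Uniform-in-time finite-width bound).** *Suppose every $\eta\in\mathcal I$ is regular, and let $k\ge1$. There are $\varrho<1$ and a compact neighborhood $\mathcal U$ of $\mathcal I\times\{\omega_0\}$ with the following property. With probability tending to one, width-$n$ training converges to zero loss for all $(\eta,\omega)\in\mathcal U$. Moreover, in the norm of $C^k(\mathcal U)$,*
$$\sup_{t\ge0}\Big(\|f_{n,t}-f_{\infty,t}\|+\|K_{n,t}-K_{\infty,t}\|+\varrho^{-t}\|E_{n,t}-E_{\infty,t}\|\Big)=O_p(n^{-1/2}).$$
*Here $f$ may include finitely many validation inputs.*

### 3.3 Fast learning-rate transfer at growing horizons

**Theorem 3.4 (Three sharp thresholds).** *Under Assumption 3.2, let $T=T_n\to\infty$ at any rate. Then $\Phi_T\asymp q_*^{2T}$ and*
$$b_{n,T}=\Theta_p(n^{-1/2}),\qquad \Big|\log\frac{\phi_{n,T}(\eta_{n,T})}{\Phi_T}\Big|=\Theta_p\Big(\frac T{\sqrt n}\Big).$$
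*With $Q=|r_1/r_2|$ evaluated at $\eta_*$, the following holds.*

| Type of $\eta_*$ | Transfer is fast if and only if | $c_{n,T}/\Phi_T$ in that range |
|---|---|---|
| stationary | $T=o(n)$ | $\Theta_p(T/n)$ |
| balanced | $T=o(\sqrt n)$ | $\Theta_p(T^2/n)$ |
| cancelling | $Q^{2T}=o(T\sqrt n)$ | $\Theta_p(Q^{2T}/n)$ |

*In the cancelling case, if $T/\log n\to\infty$, then $\phi_{\infty,T}(\eta_{n,T})^{1/(2T)}\to Qq_*$ in probability.*

The cancelling threshold is thus $T\sim(\log n)/(4\log Q)$. Far beyond it, the transferred learning rate loses a constant fraction of the convergence exponent, although it is accurate to order $n^{-1/2}$.

### 3.4 A validation-loss benchmark

Now replace $\phi_{n,T}$ by a smooth function of the predictions on finitely many validation inputs. Let $\phi_*(\eta,\omega)=\lim_{T\to\infty}\phi_{\infty,T}$.

**Corollary 3.5 (Fast transfer without a horizon limit).** *Suppose every $\eta\in\mathcal I$ is regular. Suppose $\phi_*(\cdot,\omega_0)$ has a unique minimizer on $\mathcal I$, which is interior, and that $\phi_*''>0$ and $\nabla_\omega\phi_*\ne0$ there. Then for every sequence $T_n\to\infty$,*
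$$a_{n,T}=\Theta_p(n^{-1/2}),\qquad b_{n,T}=O_p(n^{-1/2}),\qquad c_{n,T}=O_p(n^{-1}).$$

### 3.5 Examples and a counterexample to fast transfer

Let $\eta_c=2m/\lambda_{\max}(K_{\infty,0})$ be the stability threshold at initialization.

**Theorem 3.6 (All three types occur).** *Let $\sigma(0)=0$ and $\sigma'(0)=1$, as for tanh. Let $d\ge2$, $m=2$ and all $\gamma_l=1$. Assumption 3.2 holds on a nonempty open set of data*

1. *with a balanced optimum, for every depth $L$;*
2. *with a cancelling optimum, for every depth $L$;*
3. *with a stationary optimum $\eta_*>\eta_c$, for $L=1$.*

*For any prescribed $\delta_0\in(0,1/2)$, the examples can be chosen with $\mathcal I\supset[\delta_0\eta_c,(1-\delta_0)\eta_c]$.*

In particular, at every depth there is an open set of data on which transfer under $\mu$P fails to be fast after $O(\log n)$ steps.

## 4 Perturbation structure of hyperparameter transfer

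### 4.1 Finite-width perturbations over infinitely many steps

Fixed-horizon arguments condition on past matrix products and invert their Gram matrices. Those matrices become nearly singular as training converges, so the resulting constants deteriorate with time. The proof of Theorem 3.3 avoids this in three steps.

1. **Late rounds have small responses** (Appendix B). A response is a normalized trace of a product of one-step Jacobians. Their operator norms need not stay bounded as $n\to\infty$, but Hölder's inequality for Schatten norms bounds the trace using only (R2). The response to round $s$ is then $O(|u_s|)$.
2. **Comparison without inverses** (Appendix C.2). We expand the iterates in Gram–Schmidt coordinates and use a law of large numbers that is uniform over these coordinates. This idea comes from the analysis of approximate message passing by Li and Wei (2022). Stein's identity turns the expansion back into (4). By the first step, the error at round $t$ is $e^{o(t)}n^{-1/2}$.
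3. **Summation of increments** (Appendix C.3). By (3), each increment of the kernel carries a factor $u_t$. Its geometric decay absorbs the factor $e^{o(t)}$.

### 4.2 From perturbations to thresholds

Sakai and Imaizumi expand the loss to first order in the finite-width perturbation. That expansion ends at $T\asymp\sqrt n$, where the relative error of the loss reaches order one. We instead expand $(2T)^{-1}\log\phi_{n,T}(\eta_{n,T})$ and a normalized equation for the minimizer. Both are smooth uniformly in $T$ (Lemma D.3).

The minimizer therefore moves by order $n^{-1/2}$ in all three types. What differs is the curvature $\phi_{\infty,T}''$ at the optimum, which is of order $T\Phi_T$, $T^2\Phi_T$ and $Q^{2T}\Phi_T$, respectively.

## 5 Implications for mechanisms of learning-rate transfer

**The role of feature learning.** With a fixed kernel, each $r_j$ is affine in $\eta$ and each $\alpha_j$ is constant, so stationary and cancelling optima are impossible. In our stationary example, a larger step shrinks the kernel through the catapult mechanism of Lewkowycz et al. (2020). This replaces the corner of $q$ by a smooth minimum, which tolerates errors in $\eta$ for much longer. In the cancelling example, the eigenvectors of the kernel rotate during training, which makes the amplitudes depend on $\eta$.

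**Relation to spectral explanations of transfer.** Noci et al. (2024) observed that leading Hessian eigenvalues are consistent across widths throughout training. At regular learning rates, Theorem 3.3 proves the corresponding statement for the whole spectrum of the tangent kernel. The cancelling case shows that such consistency does not guarantee fast transfer, because an amplitude can determine the optimum.

## 6 Conclusion

We proved a finite-width bound for deep nonlinear $\mu$P networks that holds for all training steps. We used it to determine exactly when learning-rate transfer is fast, for three types of optimum that all occur.

Several limits should be noted. We do not prove global convergence: regularity is a hypothesis, and our verified examples are perturbative, with small labels and nearly linear activations. We do not know whether (R1) always implies (R2). We prove that Assumption 3.2 is open but not that it is generic, and we give no example for the hypotheses of Corollary 3.5. Finally, the data set is fixed, and the loss gap is a fluctuation of either sign. As Wen et al. (2026) emphasize, the criterion $c_{n,T}=o_p(a_{n,T})$ then does not by itself imply a saving in compute.

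---

## Appendix A. Additional related work

**Finite-width errors.** For one hidden layer, Chen et al. (2020) prove a dynamical central limit theorem, and Glasgow and Bruna (2026) prove bounds that are uniform in time. These models contain no reused $n\times n$ random matrix. For deep networks, Bordelon and Pehlevan (2023) derive the fluctuations heuristically, and Wen et al. (2026) prove a fixed-horizon central limit theorem. Mosig García (2026) gives rates over a bounded training time in the NTK parametrization.

**Tools.** Lemma C.1 is the conditioning technique of Bolthausen (2014). Lemma D.2 is a version with parameters of classical asymptotics for perturbed difference equations (Benzaid and Lutz, 1987). Lemma C.3 develops the observation of Sakai and Imaizumi that the norm of the readout contributes an independent Gaussian fluctuation.

## Appendix B. Basic properties of the infinite-width dynamics

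Put $w_t=e^{-\sqrt t}$. The symbol $\Gamma(R)$ stands for $\exp(C\log^3(2+R))$. Constants, including the one in $\Gamma$, may change between occurrences but never depend on $n$ or $t$. We use three elementary facts:
$$\prod_{s\ge0}(1+Cw_sR)\le\Gamma(R),\qquad \sum_{s\ge0}w_s\Gamma(s)<\infty,\qquad \|\Gamma(|Z|)\|_p\le\Gamma(t)\Gamma(p).\tag{6}$$
In the last one, $Z$ is a centered Gaussian vector with $O(t+1)$ coordinates of bounded variance. For the first, split the product at $s=\log^2(2+R)$.

### B.1 Runs over a Taylor algebra

To treat values and derivatives together, we compute in
$$\mathbb A=\mathbb R[\iota_1,\dots,\iota_r]/(\iota_1^{k_1+1},\dots,\iota_r^{k_r+1}).$$
Write $a^\circ$ for the constant term of $a\in\mathbb A$. Any norm of an $\mathbb A$-valued object means the sum of the norms of its real coefficients, which preserves submultiplicativity and Hölder's inequality. Smooth functions extend to $\mathbb A$ by Taylor's formula.

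A *run over $\mathbb A$* is the weight update in (1) with $\omega$ and the controls taking values in $\mathbb A$. The controls need not come from gradient descent. In terms of real coefficients, this is an ordinary tensor program. Its limit is (4) read over $\mathbb A$, with the covariance rules applied to real coefficients. Indeed, the derivative of a variable of (4) in a direction $a\in\mathbb A$ equals $a$ times its $\mathbb A$-valued partial derivative.

For a fixed number of rounds, the real limit is smooth in $\omega$ and the controls, and its Taylor coefficients form the limit over $\mathbb A$. This follows by induction along the computation. If $X(\lambda)$ is smooth in $L^2$, then the Gaussian field with covariance $\mathbb E X(\lambda)X(\lambda')$ is smooth in every $L^p$, and its derivatives have the covariances of the derivatives of $X$. All other operations are smooth with polynomial growth.

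The same induction shows that these coefficients depend continuously on the problem. The master theorem gives $DF_t(0)=K_t$ in the limit, so Proposition 2.1 holds there too.

A *probe* at $(t,\tau)$, with $\tau\in[0,1]$, keeps the controls before $t$, replaces $u_t$ by $\tau u_t+w_t\iota'$, and computes one more round. Here $\iota'$ consists of $m$ new variables truncated at order three. The prediction and kernel of the probe record $w_t^jD^jF_t(\tau u_t)$ and $w_t^jD^j\mathcal K_t(\tau u_t)$ for $j\le3$.

A limit run is *$N$-bounded* if $|u_s|\le Nw_s$, $\|X_i\|_2+\|\Delta_i\|_2\le N$, and
$$|P_{ij}|+|Q_{ij}|\le Nw_{t_j}\quad(t_j<t_i),\qquad |Q_{ij}|\le N\quad(t_j=t_i).$$

### B.2 Dependence on the inputs

With $P,Q$ fixed, (4) defines $H_i,X_i,G_i,\Delta_i$ as functions of the inputs. We call them *site functions*. Note that $X_i$ does not depend on $\zeta_j$ when $t_j\ge t_i$.

**Lemma B.1.** *In an $N$-bounded run, suppose all inputs have norm at most $R$. Then every site function, and each of its partial derivatives of order at most three, is bounded by $\Gamma(R)$. If one differentiation is with respect to an input from a round $s<t_i$, the bound improves to $w_s\Gamma(R)$.*

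*Proof.* Let $R_s$ be the largest input in round $s$. We have $|\sigma(h)|\le C(1+|h|)$ and $|\sigma'|\le C$. Gronwall's inequality therefore gives
$$|H_i^\circ|+|G_i^\circ|\le C\Big(1+R_{t_i}+\sum_{s<t_i}w_sR_s\Big)\le C(1+R).\tag{7}$$
Every nonconstant coefficient $(\dot h,\dot g)$ of $(H,G)$ solves
$$\dot h_i=a_i+\sum_{t_j<t_i}P_{ij}^\circ\big(\sigma''(H_j^\circ)G_j^\circ\dot h_j+\sigma'(H_j^\circ)\dot g_j\big),\qquad \dot g_i=b_i+\sum_{t_j\le t_i}Q^\circ_{ij}\sigma'(H_j^\circ)\dot h_j .$$
The forcing $(a,b)$ is bounded by a polynomial in $R$ and in the largest coefficient of lower degree. By (7), Gronwall's inequality and (6), the solution is at most $\Gamma(R)\max_i(|a_i|+|b_i|)$. Induction on the degree bounds the site functions. Their derivatives are coefficients in a larger algebra, obtained by adding a new variable to an input for each differentiation.

Now let $\iota$ be a variable added to an input of round $s$. After round $s$, the coefficients linear in $\iota$ solve the same system. Their forcing is linear in lower such coefficients and in the $\iota$-parts of $\sum_{t_j=s}P_{ij}\Delta_j$ and $\sum_{t_j=s}Q_{ij}X_j$. These parts are at most $w_s\Gamma(R)$, so the induction retains the factor $w_s$. ∎

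### B.3 Moments control the responses

**Lemma B.2.** *There is an integer $c$, depending only on $L$ and $\mathbb A$, with the following property. For a limit run with deterministic controls, put*
$$\mu_s=1+\max_{l,\ t_i=s}\big(\|H^l_i\|_{8c^3(s+1)^2}+\|G^l_i\|_{8c^3(s+1)^2}\big),\qquad A_t=\sum_{s<t}|u_s|\,\mu_s^{2c}.$$
*If $A_t\le A$, then in all rounds up to $t$,*
$$\|X_i\|_2+\|\Delta_i\|_2\le N,\qquad |P_{ij}|+|Q_{ij}|\le N|u_{t_j}|\ \ (t_j<t_i),\qquad |Q_{ij}|\le N\ \ (t_j=t_i).$$
*Here $N$ depends only on $A$, $\mathbb A$, and bounds for the problem and $\omega$.*

*Proof.* *Responses as traces.* Run the width-$n$ network with the same controls. Let $\mathcal J$ be the $n\times n$ Jacobian of $x^l_i$ with respect to an additive perturbation of $g^l_j$. Perturb $g_j^l$ by $\iota z$, where $\iota^2=0$ and $z$ is an independent standard Gaussian vector.

The limit of this program is (4) with $\zeta_j^l$ replaced by $\zeta^l_j+\iota Z$, where $Z$ is independent of all inputs. Thus $X_i^l$ becomes $X_i^l+\iota Z\,\partial X_i^l/\partial\zeta_j^l$, and the first term is independent of $Z$. The master theorem gives $\langle z,\mathcal Jz\rangle\to\mathbb E\,\partial X^l_i/\partial\zeta^l_j$.

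Write $\|S\|_{(p)}=(n^{-1}\operatorname{tr}|S|^p)^{1/p}$. Since $\mathbb E_z|\langle z,\mathcal Jz\rangle|\le\|\mathcal J\|_{(2)}$, the response is at most $\limsup_n\|\mathcal J\|_{(2)}$. The same holds for the response of $\delta^l_i$ to $h^l_j$.

*Hölder's inequality.* Give the weights the Hilbert norm with square $\|U\|_F^2/n+\sum_l\|W^l\|_F^2+\|v\|^2$. For $t_j=s<t=t_i$, the chain rule gives
$$\mathcal J=S_{\rm out}(I+S_{t-1})\cdots(I+S_{s+1})S_{\rm in},\qquad S_r=\sum_bu_{r,b}DJ_b(\theta_r).$$
Here $S_{\rm in}$ is the derivative of the update at round $s$, and it contains the factor $u_j$. The operator $S_{\rm out}$ is the derivative of the final vector with respect to $\theta_t$.

Apart from the controls, each of these operators is a sum of boundedly many products that pass through $\mathbb R^n$. Each product has boundedly many factors, of three kinds:

- weight matrices and their transposes, whose operator norms are eventually at most $C(1+A)$;
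- maps such as $\dot W\mapsto\dot Wx$ and $z\mapsto\delta\otimes z$, of norm at most $C(1+\|x\|+\|\delta\|)$;
- diagonal matrices with entries $\sigma'(h)$ or $\sigma''(h)g$.

Choose $c$ large. Then, as $n\to\infty$, the $\|\cdot\|_{(p)}$ norm of such a product is at most $C_A$ times the $c$-th power of one plus the largest $L^{cp}$ norm of the variables $H,G$ involved.

Expand the product defining $\mathcal J$. Apply Hölder's inequality with exponent $8$ for $S_{\rm in}$ and $S_{\rm out}$, and exponent $8(r+1)^2$ for $S_r$. The reciprocals sum to less than $1/2$, so
$$\|\mathcal J\|_{(2)}\le\|S_{\rm out}\|_{(8)}\|S_{\rm in}\|_{(8)}\prod_r\big(1+\|S_r\|_{(8(r+1)^2)}\big).$$
In the limit, the last product is at most $\exp(C_A\sum_{r<t}|u_r|\mu_r^c)\le C_A$.

*One round.* Let $\bar\mu_s$ be one plus the maximum of $\|H_i\|_{8c^2}$ and $\|G_i\|_{8c}$ in round $s$. Let $\bar\mu$ be the same quantity for the variables of round $t$ computed so far, in the order $H^1,\dots,H^L,G^L,\dots,G^1$. The coefficients needed for the next variable satisfy
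$$|P_{ij}|,\ |Q_{ij}|\le C_A\bar\mu^c\bar\mu_s^c|u_s|\quad(t_j=s<t),\qquad |Q_{ij}|\le C_A\bar\mu^c\quad(t_j=t).\tag{8}$$
For responses to earlier rounds, this is the bound just proved. A response within round $t$ involves a single operator of the kind described above. For the remaining terms of $P$ and $Q$, use Cauchy–Schwarz.

For $c$ large, $\|X_j\|_{8c^2}+\|\Delta_j\|_{8c^2}\le C\mu_s^c$ in an earlier round $s$, and $\|X_j\|_{8c}\le C\bar\mu^c$ in round $t$. The next Gaussian input has standard deviation at most $C\bar\mu^c$. By (4) and (8), the next variable therefore has norm at most $C_A\bar\mu^{2c}$.

After $2L$ such steps, $\bar\mu_t\le C_A$. The same holds in all earlier rounds, and substituting into (8) completes the proof. ∎

### B.4 Stability of regular learning rates

**Proposition B.3.** *Let $\eta_0$ be regular and $k\ge1$. Run gradient descent over $\mathbb A$, shifting each coordinate of $(\eta,\omega,y)$ by $c_0$ times its own variable, truncated at order $k$. There are $c_0>0$, $N<\infty$ and $\rho<1$ such that, on a neighborhood of the given problem and of $(\eta_0,\omega_0)$:*

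1. *$|u_t|\le N\rho^t$ for all $t$, and $|I-\eta\bar K_t/m|\le\rho$ for $t\ge N$.*
2. *The run and all its probes are $N$-bounded.*
3. *The derivatives of $F_t$ and $\mathcal K_t$ at $\tau u_t$, of order at most three, are at most $Nw_t^{-3}$. Moreover*
$$|\bar K_t-K_t|+|K_{t+1}-K_t|\le Nw_t^{-3}|u_t|.\tag{9}$$

*Proof.* For the given run with $c_0=0$, (R1) and (R2) imply $A_\infty<\infty$. Put $A=A_\infty+2$. Choose $\rho_0<\rho<1$ and $C_1$ such that this run has $|u_t|\le\frac12C_1\rho^t$ and $|I-\eta_0K_*/m|<\rho_0$.

Consider any nearby run and any $t$ with
$$A_t\le A,\qquad |u_s|\le C_1\rho^s\quad(s\le t).\tag{10}$$
By Lemma B.2, it is $N$-bounded up to round $t$. Lemma B.1 and (6) then give $\mu_s\le\Gamma(s)$ for $s\le t$, for any fixed value of $c$. For a probe at $t$, the sum in Lemma B.2 is therefore at most $C\sum_sw_s\Gamma(s)$. A second use of that lemma gives claims 2 and 3 at round $t$, with (9) following from (3). All these constants are independent of $t$.

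Choose $t_0$ so large that the given run has $|I-\eta_0K_{t_0}/m|<\rho_0$, and
$$\sum_{t\ge t_0}C_1\rho^t\Gamma(t)^{2c}\le1,\qquad \frac{2\eta_0}m\sum_{t\ge t_0}NC_1w_t^{-3}\rho^t\le\rho-\rho_0 .$$
By continuity over $t_0$ rounds, we can choose $c_0$ and the neighborhood so that $|\eta|\le2\eta_0$, $A_{t_0}\le A-1$, $|I-\eta K_{t_0}/m|\le\rho_0$, and (10) holds at $t_0$.

Suppose (10) holds at some $t\ge t_0$. Then (9) gives $|I-\eta\bar K_t/m|\le\rho$, so $|u_{t+1}|\le\rho|u_t|$ by (2). The first tail bound gives $A_{t+1}\le A$. Hence (10) holds for all $t$. ∎

*Proof of Proposition 2.3.* For nearby problems, (R1) follows from Proposition B.3, and (R2) follows from (7).

Now assume only (R1). If $L=1$, the coefficients $P,Q$ are bounded multiples of the controls, so (7) applies directly. For any $L$, the squared Hilbert norm of $J_b$ is at most $CK_{bb}$. The weights therefore move a bounded distance, and all variables are bounded in $L^2$. If $\sigma$ is linear they are Gaussian, and (R2) follows. ∎

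For $\varrho\in(\rho,1)$, let $\mathfrak B$ be the Banach space of triples $D=(\chi_0,B,(E_t))$ with $B$ symmetric, normed by $|\chi_0|+|B|+\sup_t\varrho^{-t}|E_t|$. Suppose all of $\mathcal I$ is regular. Compactness and Proposition B.3 show that the triple $D_\infty(\eta,\omega)$ in (5) is a $C^k$ map into $\mathfrak B$ near $\mathcal I\times\{\omega_0\}$. It is also $C^k$ in $y$. It depends continuously on the problem in the $C^k$ norm, because each round does and the tails are uniformly geometric.

## Appendix C. Finite-width fluctuations

### C.1 Gaussian representation

Let $W$ be an initial hidden matrix. A run multiplies real vectors by $W$ or $W^\top$ one at a time, each vector being determined by earlier results.

Orthonormalize the vectors multiplied by $W$ into $e_1,e_2,\dots$, and those multiplied by $W^\top$ into $\tilde e_1,\tilde e_2,\dots$, with respect to $\langle\cdot,\cdot\rangle$. If a vector adds no new direction, choose one by a fixed rule.

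**Lemma C.1.** *On an extended probability space there are i.i.d. vectors $\alpha_k,\beta_k\sim\mathcal N(0,I_n)$, independent across matrices and independent of $\tilde U,\tilde v$, such that each product satisfies*
$$Wx=\sum_k\langle e_k,x\rangle\alpha_k+\sum_k\langle\beta_k,x\rangle\tilde e_k+O(\pi\|x\|),$$
$$W^\top\delta=\sum_k\langle\tilde e_k,\delta\rangle\beta_k+\sum_k\langle\alpha_k,\delta\rangle e_k+O(\pi\|\delta\|).$$
*The sums run over the directions created so far, and the errors are in the norm $\|\cdot\|$. Up to round $t$, $\sqrt n\,\pi$ is a sum of $O((t+1)^2)$ absolute values of standard Gaussian variables.*

*Proof.* Let $\Pi$ and $\tilde\Pi$ project orthogonally to the existing $e_k$ and $\tilde e_k$. Given the past, $W$ is a known matrix plus $\tilde\Pi W'\Pi$, where $W'$ is an independent copy of $W$.

A new direction $e_k$ reveals $\tilde\Pi W'e_k$. Add an independent standard Gaussian vector in $\ker\tilde\Pi$ to obtain $\alpha_k\sim\mathcal N(0,I_n)$, independent of the past. The known part gains $(\tilde\Pi\alpha_k)\otimes e_k$, and the remainder again has the stated form. Similarly, a new $\tilde e_k$ adds $\tilde e_k\otimes(\Pi\beta_k)$.

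The remainder annihilates the current vector. Dropping the projections from the known part costs at most $\pi$ times the norm of that vector. Here $\pi$ is the sum of $|\langle\tilde e_j,\alpha_k\rangle|$ and $|\langle e_j,\beta_k\rangle|$ over all pairs in which the direction precedes the Gaussian vector. Each such inner product is $\mathcal N(0,1/n)$. ∎

### C.2 Comparison over logarithmically many rounds

Put $R_n=\exp((\log n)^{1/4})$. Then $\Gamma(\log n)=o(R_n)$ and $\Gamma(R_n^3)=n^{o(1)}$.

**Proposition C.2.** *Fix $\mathbb A$, $N$ and $C_0$, and let $t\le C_0\log n$. Consider an $N$-bounded limit run with controls $u_s$. Consider also a width-$n$ run with the same $\omega$, whose controls $\hat u_s$ are determined by the vectors already computed. Put $\mathfrak d=\sum_{s<t}|\hat u_s-u_s|$.*

*There is a random variable $\Lambda\ge1$ with $\mathbb E\Lambda\le C$ such that the following holds with probability at least $1-e^{-c\log^4n}$. We have $\Lambda\le R_n$, and if $\mathfrak d\le R_n^2/\sqrt n$, then*
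$$|f_{n,t}-f_{\infty,t}|+|K_{n,t}-K_{\infty,t}|\le\Gamma(t)\big(\Lambda/\sqrt n+\mathfrak d\big),\qquad \max_{t_i\le t}\big(\|x^l_i\|+\|\delta^l_i\|\big)\le C.$$

*Proof.* *Step 1: an exact representation.* In layer $l$, let $\hat\xi_i$ and $\hat\zeta_i$ be the first sums that Lemma C.1 gives for $W^lx_i^{l-1}$ and $(W^{l+1})^\top\delta_i^{l+1}$. At the two ends, let $\hat\xi^1_i=d^{-1/2}\tilde UMx_i$ and $\hat\zeta_i^L=\nu\tilde v$.

At one coordinate, $(\hat\xi,\hat\zeta)=Sz$. The vector $z$ collects the entries of the relevant $\alpha_k,\beta_k,\tilde U,\tilde v$ at that coordinate. Up to round $s$, it is standard Gaussian of dimension $O(s+1)$, and it is i.i.d. over the $n$ coordinates. The random matrix $S$ is block diagonal. The blocks of $SS^\top$ are the empirical Gram matrices of the real coefficients of $x^{l-1}$ and of $\delta^{l+1}$. At the two ends they are the exact covariances.

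Using the coefficients of the limit run, define *residuals* $r_i,r_i'$ by
$$h_i=\hat\xi_i+r_i+\sum_{t_j<t_i}P_{ij}\delta_j,\qquad g_i=\hat\zeta_i+r'_i+\sum_{t_j\le t_i}Q_{ij}x_j .$$
At each coordinate, $(h,x,g,\delta)$ then equal the site functions evaluated at $(\hat\xi+r,\hat\zeta+r')$.

*Step 2: the fluctuation variable.* A *test function* of round $s$ is a product of two factors. Each factor is a coordinate of $z$ or a real coefficient of a site function, from rounds at most $s$. Define
$$\Lambda_s=\sqrt n\,\pi+\sqrt n\max_{l,\psi}\sup_S\big|\operatorname{avg}\psi(z,Sz)-\mathbb E_z\psi(z,Sz)\big|.$$
Here $\pi$ is summed over the matrices up to round $s$, and avg averages over coordinates. The supremum is over deterministic $S$ whose rows have norm at most a fixed large constant.

This index set has dimension $O((s+1)^2)$ and diameter $O(\sqrt{s+1})$. By Lemma B.1, $\psi$ and its Lipschitz constant in $S$ are at most $\Gamma(s+|z|)$. Symmetrize, and apply Dudley's entropy bound conditionally on the vectors $z$ (Vershynin, 2018, Section 8.1). With (6), this gives $\|\Lambda_s\|_p\le\Gamma(s)\Gamma(p)$ for $p\ge2$.

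Set $\Lambda=1+\sum_{s\le t}\Lambda_s/\Gamma(s)$, with a large enough constant in $\Gamma$. Then $\|\Lambda\|_p\le\Gamma(p)$ and $\Lambda_s\le\Gamma(s)\Lambda$. We work on the event where

- $\Lambda\le R_n$;
- $|z|\le\log^2n$ at every coordinate;
- $\operatorname{avg}\Gamma(s+|z|)^2\le\Gamma(s)$ for each $s\le t$, with $z$ restricted to rounds at most $s$.

This event has the stated probability, by Markov's inequality with $p=\log^4n$, Gaussian tails, and Hoeffding's inequality after truncation.

*Step 3: errors and stages.* Each round has $2L$ stages: forward through layers $1,\dots,L$, then backward through $L,\dots,1$. The error of a forward stage is the maximum of $\|r_i\|$ and of the errors in the Gram matrix of the real coefficients of $x^l$, over all rounds so far. The error of a backward stage is defined in the same way from $r_i'$ and $\delta^l$. Let $\mathcal E_s$ be the largest error after round $s$, and put
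$$\epsilon_s=\Lambda/\sqrt n+\mathfrak d+\sum_{s'<s}w_{s'}\mathcal E_{s'}.$$

Fix a stage of round $s$. Let $\epsilon$ be $\epsilon_s$ plus the largest error of the preceding stages of that round. We claim that the error of this stage is at most $\Gamma(s)\epsilon$, provided all errors controlled so far are at most $R_n^3/\sqrt n$. This proviso bounds the norms of the vectors already computed, and hence the rows of $S$.

We use three approximations, stated first for functions involving only $X$ and $z$.

**(a) Removing the residuals.** Expand the average of a test function to first order around $Sz$. By Cauchy–Schwarz and Lemma B.1, the linear term is at most
$$\Gamma(s)\Big(\sum_{t_j\le s}\|r_j\|+\sum_{t_j<s}w_{t_j}\|r'_j\|\Big).$$
Every entry of a residual is at most $R_n^3$, so the second derivatives along the segment are $n^{o(1)}$. The remainder is therefore $n^{-1+o(1)}\le\Lambda/\sqrt n$.

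**(b) Replacing the average by $\mathbb E_z$, with $S$ frozen.** This costs at most $\Gamma(s)\Lambda/\sqrt n$.

**(c) Replacing $SS^\top$ by the limiting covariance.** For centered Gaussian laws, interpolation gives
$$|\mathbb E_\Sigma\psi-\mathbb E_{\Sigma'}\psi|\le\frac12\sum_{j,k}|\Sigma_{jk}-\Sigma'_{jk}|\sup_{\tau\in[0,1]}\mathbb E_{\tau\Sigma+(1-\tau)\Sigma'}|\partial_j\partial_k\psi| .$$
We apply this to products $X_iX_j$ and to derivatives $\partial X_i/\partial\zeta_j$. An entry of the $\xi$-block is a Gram error from a preceding forward stage. An entry of the $\zeta$-block whose later round is $s'<s$ is at most $\mathcal E_{s'}$, and Lemma B.1 gives it the weight $w_{s'}$. The total cost is at most $\Gamma(s)\epsilon$.

*Step 4: a forward stage.* For $l=1$ we have $\|r_i\|\le C\mathfrak d$ directly. For $l\ge2$,
$$h_i^l=W^l_0x_i^{l-1}+\gamma_l\sum_{t_j<s}\hat u_j\langle x^{l-1}_j,x^{l-1}_i\rangle\delta^l_j .$$
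Replacing the scalars in the last sum by their limits costs at most $C\epsilon$.

For the first term, use Lemma C.1. Let $z_k$ be the entry of $\beta_k$. By (a), (b) and Stein's identity,
$$\langle\beta_k,x_i^{l-1}\rangle=\mathbb E_z[z_kX_i^{l-1}]+O(\Gamma(s)\epsilon)=\sum_{t_j<s}\mathbb E_z\Big[\frac{\partial X^{l-1}_i}{\partial\zeta_j}\Big]\langle\tilde e_k,\delta_j^l\rangle+O(\Gamma(s)\epsilon).$$
Multiply by $\tilde e_k$ and sum over $k$. Since $\sum_k\langle\tilde e_k,\delta_j^l\rangle\tilde e_k=\delta^l_j$, we obtain
$$W_0^lx_i^{l-1}=\hat\xi_i^l+\sum_{t_j<s}\mathbb E_z\Big[\frac{\partial X^{l-1}_i}{\partial\zeta_j}\Big]\delta_j^l+O(\Gamma(s)\epsilon).$$
By (c), these coefficients are within $\Gamma(s)\epsilon$ of the responses. Hence $\|r_i\|\le\Gamma(s)\epsilon$. Applying (a), (b) and (c) to products of coefficients of $X^l$ now bounds the new Gram errors by $\Gamma(s)\epsilon$.

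*Step 5: a backward stage, and the conclusion.* A backward stage is treated in the same way, with the second formula of Lemma C.1 and with $\Delta$ in place of $X$. No weights are needed in (a) and (c) here. Every residual and Gram error that enters belongs to a preceding stage of round $s$, or is the residual just bounded. This proves the claim.

After $2L$ stages we have $\mathcal E_s\le\Gamma(s)\epsilon_s$, and so $\epsilon_{s+1}\le(1+w_s\Gamma(s))\epsilon_s$. By (6), $\epsilon_s\le C(\Lambda/\sqrt n+\mathfrak d)$. All errors are thus at most $\Gamma(t)R_n^2/\sqrt n=o(R_n^3/\sqrt n)$, which justifies the proviso by induction.

Finally, $K$ is a polynomial in Gram entries, and (a)–(c) applied to $G^L_iX^L_i$ control $f$. ∎

### C.3 Proof of Theorem 3.3

Write $\lambda=(\eta,\omega)$. Choose a box $\mathcal U$ on which Proposition B.3 holds with truncation order $k+2$, and work over that algebra. Fix $\rho<\rho_1<\rho_2<1$, and let $t_n=\lceil C_0\log n\rceil$, with $C_0$ chosen in Step 3.

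Call the weights *bounded* if $\|U\|_F/\sqrt n$, $\|W^l\|_{\rm op}$ and $\|v\|$ are. For bounded real weights, all vectors have entries $O(\sqrt n)$. This gives a crude bound: derivatives of fixed order of $f$, $K$ and $J$ are at most $n^{C}$, with an exponent independent of $C_0$.

*Step 1: one value of $\lambda$.* Apply Proposition C.2 to the run, and to its probes at all $t\le t_n$ and all $\tau$ in a uniform grid of polynomial size. The width-$n$ probe uses the control $\tau u_{n,t}+w_t\iota'$. By the crude bound and Proposition B.3, the grid can be chosen so that Riemann sums approximate the $\tau$-integrals of $DF_t$, $D^2F_t$ and $D\mathcal K_t$ within $n^{-2}$.

All these events hold, and the initial weights are bounded, with probability at least $1-e^{-c\log^4n}$. Average the variables $\Lambda$ over the grid, add that of the run, and sum over $t$ with weights $(t+1)^{-2}$. This gives $\Lambda_*$ with $\mathbb E\Lambda_*\le C$, and $\Lambda_*\le CR_n$ on the event.

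Put $d_t=u_{n,t}-u_{\infty,t}$ and $V_t=\Lambda_*/\sqrt n+\sum_{s\le t}|d_s|$. As long as $V_t\le R_n^2/\sqrt n$, the weights are bounded over $\mathbb A$, and the errors of the three integrals are at most $w_t^{-2}\Gamma(t)V_t=o(1)$. By (2),
$$d_{t+1}=(I-\eta\bar K_{n,t}/m)\,d_t-\frac\eta m(\bar K_{n,t}-\bar K_{\infty,t})\,u_{\infty,t}.$$
The first matrix is bounded, and has norm at most $\rho_1$ for $t\ge N$. Therefore
$$|d_{t+1}|\le C\rho_1^t\Big(|d_0|+\sum_{s\le t}(\rho/\rho_1)^sw_s^{-2}\Gamma(s)V_s\Big)\le C\rho_1^tV_t .$$
Thus $V_{t+1}\le(1+C\rho_1^t)V_t$. Since $|d_0|\le C\Lambda_*/\sqrt n$, induction gives $V_t\le C\Lambda_*/\sqrt n$ for all $t\le t_n$.

Now use (3) and $f_{t+1}-f_t=\bar K_tu_t$. The errors of the three increments $f_{t+1}-f_t$, $K_{t+1}-K_t$ and $\bar K_t-K_t$ are at most $C\rho_2^t\Lambda_*/\sqrt n$.

Let $Y(\lambda)$ be $\sqrt n$ times the largest of the following: the errors of $f_0$ and $K_0$, and $\rho_2^{-t}$ times these increment errors for $t\le t_n$. We have shown that $Y(\lambda)\le C\Lambda_*$ on the event.

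*Step 2: all values of $\lambda$.* Take a net of $\mathcal U$ with mesh $\exp(-\log^{5/2}n)$. With probability tending to one, Step 1 holds at all its points.

By the crude bound and the chain rule, derivatives of fixed order in $\lambda$ are at most $\exp(C\log^2n)$ over $t_n+1$ steps, as long as the weights remain bounded. Within one mesh of a net point, the weights, the quantities defining $Y$ and their derivatives therefore change by less than any power of $1/n$. Hence, with probability tending to one, $\sup_\lambda Y\le CR_n$ and the weights are bounded over $\mathbb A$ for all $\lambda$.

Step 1 also gives $\mathbb E\min(Y(\lambda),CR_n)\le C$. By Fubini's theorem, $\int_{\mathcal U}Y=O_p(1)$.

On a box, $\sup|g|\le C\sum_\beta\int|\partial^\beta g|$, where $\beta$ ranges over multi-indices with entries in $\{0,1\}$. Since $Y$ includes derivatives of order $k+1$ in each variable, the initial errors and the weighted increment errors are $O_p(n^{-1/2})$ in $C^k(\mathcal U)$.

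*Step 3: late rounds.* Uniformly in $\lambda$, we now have $|u_{n,t_n}|\le C\rho_2^{t_n}$ and $|I-\eta K_{n,t_n}/m|\le\rho+o(1)$. While the weights are bounded, their increment and the three increments above are at most $n^{C_2}|u_{n,t}|$, by the crude bound.

Choose $C_0$ so that $n^{C_2+1}\rho_2^{t_n/2}\le1$. Induction using (2) gives $|u_{n,t}|\le C\rho_2^t$ for all $t\ge t_n$, because the remaining motion of the weights and the kernel is $o(1)$. All later increments are then at most $Cn^{-1}\rho_2^{t/2}$, both at width $n$ and in the limit.

Summing the increments proves the theorem with $\varrho=\sqrt{\rho_2}$. ∎

### C.4 A lower bound on fluctuations

**Lemma C.3.** *Let $\Psi_n(\omega)$ be a real function of the initial weights obtained with $\omega$. Let $\bar\Psi_n$ be deterministic and bounded in $C^2$ near $\omega_0$. Suppose $\|\Psi_n-\bar\Psi_n\|_{C^1}=O_p(n^{-1/2})$ and $\nabla\bar\Psi_n(\omega_0)\to g\ne0$. Then $\sqrt n(\Psi_n-\bar\Psi_n)(\omega_0)$ is tight, and every subsequential limit has an everywhere positive density.*

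*Proof.* Let $\hat\omega=((\tilde U^\top\tilde U/n)^{-1/2},1/\|\tilde v\|)$. The polar factors of a standard Gaussian matrix are independent. Hence the initial weights obtained with $\hat\omega$ are independent of $\hat\omega$. Also, $\sqrt n(\hat\omega-\omega_0)$ converges to a nondegenerate Gaussian vector. By Taylor's formula,
$$\sqrt n(\Psi_n-\bar\Psi_n)(\omega_0)=\sqrt n\big(\Psi_n(\hat\omega)-\bar\Psi_n(\omega_0)\big)-g\cdot\sqrt n(\hat\omega-\omega_0)+o_p(1).$$
The two terms on the right are tight and independent. Every limit law is thus a convolution with a nondegenerate Gaussian. ∎

## Appendix D. Large-horizon analysis

For $D\in\mathfrak B$, let $\chi_t(D)$ solve (5), and put $q(D)=\limsup_t|\chi_t(D)|^{1/t}$. The next two lemmas do not require $|B|<1$.

**Lemma D.1.** *If $q(D_0)>q'>0$, there are $t_0$ and a neighborhood of $D_0$ on which $|\chi_t(D)|\ge(q')^t$ for all $t\ge t_0$.*

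*Proof.* Choose $q''\in(q',q(D_0))$ at distance $\delta>0$ from the moduli of the eigenvalues of $B_0$. Let $\chi^+$ and $\chi^-$ be the spectral components for moduli above and below $q''$. For large $t$ and $D$ near $D_0$, we have $|B+E_t-B_0|\le\delta/2$.

If $|\chi_t^+|\ge|\chi_t^-|$, then $|\chi^+_{t+1}|\ge q''|\chi_t^+|\ge|\chi_{t+1}^-|$. If $|\chi_t^+|\le|\chi_t^-|$, then $|\chi^-_{t+1}|\le q''|\chi_t^-|$. For $D_0$, the second case cannot hold at all large times, since $q(D_0)>q''$. So $|\chi_t^+|>|\chi_t^-|$ at some large time. This inequality persists near $D_0$, and the first case applies from then on. ∎

**Lemma D.2.** *The following expansions hold uniformly on a complex neighborhood of $D_0$, for some $\kappa<1$. All their terms are holomorphic in $D$.*

1. *If the eigenvalues of largest modulus are simple and nonzero, then $\chi_T=\sum_j\alpha_jr_j^Te_j+O(\kappa^T\min_j|r_j|^T)$, where $j$ ranges over these one or two eigenvalues.*
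2. *If $|r_1|>|r_2|>|r_3|$, then $\chi_T=\alpha_1r_1^T\big(e_1+O(\kappa^T)\big)+r_2^T\big(\tilde\alpha_2e_2+O(\kappa^T)\big)$. Where $\alpha_1=0$, we have $\tilde\alpha_2=\alpha_2$.*

*Proof.* Simple eigenvalues and their eigenvectors, normalized by $e_j^\top e_j=1$, are holomorphic. Let $q_j=|r_j(D_0)|$ and let $\epsilon$ be small. On a small neighborhood, $|\chi_t|\le C(q_1+\epsilon)^t$. For a leading eigenvalue,
$$r_j^{-T}e_j^\top\chi_T=e_j^\top\chi_0+\sum_{t<T}r_j^{-t-1}e_j^\top E_t\chi_t .$$
This converges geometrically, because $\varrho(q_1+\epsilon)<q_1-\epsilon$. By variation of constants, the complementary spectral component is exponentially smaller. This proves claim 1.

For claim 2, start the recursion at a large time $t_0$ from $r_1^{t_0}e_1$. By the same series, its amplitude is close to one. Divide by this amplitude to obtain a solution $y_t=r_1^t(e_1+O(\kappa^t))$. Then $z_t=\chi_t-\alpha_1y_t$ has first amplitude zero, so
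$$e_1^\top z_t=-\sum_{s\ge t}r_1^{t-s-1}e_1^\top E_sz_s .$$
Suppose $|z_t|\le C\beta^t$ with $\beta\le q_1+\epsilon$. Then this component is $O((\varrho\beta)^t)$, and the complementary one is $O(t\max(\varrho\beta,q_2+\epsilon)^t)$. Finitely many repetitions give $|z_t|\le C(q_2+2\epsilon)^t$. The $e_1$-component is then exponentially smaller than $|r_2|^t$, and the argument for claim 1 applies to the other components. ∎

Now impose Assumption 3.2. For a curve $D:\mathcal I\to\mathfrak B$, write $\phi_T(\eta)=|\chi_T(D(\eta))|^2/(2m)$. In the stationary, balanced and cancelling cases, respectively, define functions of $(D,D')$ by
$$(\mathcal G,\mathcal H)=\big((\log|r_1|)',\ \log|r_1|\big),\qquad\big(\log|r_1/r_2|,\ \log|r_1|\big),\qquad\big(\alpha_1,\ \log|r_2|\big).$$

**Lemma D.3.** *There are an interval $\mathcal I_*$ around $\eta_*$ and functions $\mathcal G_T,\mathcal H_T$ of $(D,D')$ with the following properties. They are within $O(1/T)$ of $\mathcal G,\mathcal H$ in $C^2$ near $(D_\infty(\eta_*),D_\infty'(\eta_*))$. For all large $T$ and all curves in a fixed $C^2$ neighborhood of $D_\infty$, the minimizer of $\phi_T$ on $\mathcal I$ is the unique root of $\mathcal G_T$ in $\mathcal I_*$. At this root, $\phi_T=e^{2T\mathcal H_T}$.*

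*Proof.* Take $\mathcal I_*$ small. By Lemma D.1 and compactness, there is $q'>q_*$ such that $|\chi_T|\ge(q')^T$ outside the interior of $\mathcal I_*$, for all nearby curves and large $T$. By Lemma D.2, $|\chi_T|$ is exponentially smaller than this at the root of $\mathcal G$. So every minimizer is a critical point in $\mathcal I_*$.

Lemma D.2 lets us write, in the three cases,
$$\phi_T=e^{2T\ell_1},\qquad \phi_T=e^{2T\ell_1}+e^{2T\ell_2},\qquad \phi_T=\alpha^2e^{2T\ell_1}+e^{2T\ell_2}.\tag{11}$$
Here $\ell_j=\log|r_j|+O(1/T)$ and $\alpha=\alpha_1+O(e^{-cT})$. For the third form, split the second vector in Lemma D.2(2) into parts parallel and orthogonal to the first. These functions extend holomorphically, so Cauchy's estimates give the same error bounds for their derivatives.

In the stationary case, take $\mathcal G_T=\ell_1'$ and $\mathcal H_T=\ell_1$.

In the balanced case, $\phi_T'=0$ means $e^{2T(\ell_2-\ell_1)}=-\ell_1'/\ell_2'$. Take
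$$\mathcal G_T=\ell_1-\ell_2+\frac{\log(-\ell_1'/\ell_2')}{2T},\qquad \mathcal H_T=\ell_1+\frac{\log(1-\ell_1'/\ell_2')}{2T}.$$

In the cancelling case, comparison with the zero of $\alpha$ shows that $|\alpha|\le e^{-cT}$ at a minimizer. The equation $\phi_T'=0$ reads
$$\alpha(\alpha'+T\alpha\ell_1')=-T\ell_2'e^{2T(\ell_2-\ell_1)}.$$
Let $\varsigma$ be a smooth compactly supported function with small supremum that equals the identity near zero. Put $Z=T\ell_2'/(\alpha'+\varsigma(T\alpha)\ell_1')$, and take
$$\mathcal G_T=\alpha+Ze^{2T(\ell_2-\ell_1)},\qquad \mathcal H_T=\ell_2+\frac{\log(1+Z^2e^{2T(\ell_2-\ell_1)})}{2T}.$$
The derivatives of $Z$ grow only polynomially in $T$, so the added terms are exponentially small in $C^2$.

In each case, the derivative of $\mathcal G_T$ along the curve is bounded away from zero on $\mathcal I_*$. Hence the root is unique. ∎

## Appendix E. Proofs of the transfer theorems

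### E.1 Proof of Theorem 3.4

Lemma D.3 gives $\eta_{\infty,T}=\eta_*+O(1/T)$ and $\Phi_T\asymp q_*^{2T}$.

*Fluctuations of the optimum.* By Theorem 3.3, $\Xi_n=\sqrt n(D_n-D_\infty)$ is $O_p(1)$ in $C^3(\mathcal U;\mathfrak B)$. Linearize the equation $\mathcal G_T=0$ and the value $\mathcal H_T$. This gives
$$\sqrt n(\eta_{n,T}-\eta_{\infty,T})=\mathcal L_\eta\Xi_n+o_p(1),\qquad Z_n:=\frac{\sqrt n}{2T}\log\frac{\phi_{n,T}(\eta_{n,T})}{\Phi_T}=\mathcal L_q\Xi_n+o_p(1),$$
where
$$\mathcal L_\eta\Xi=-\frac{d\mathcal G[\Xi,\Xi']}{\mathcal G'},\qquad \mathcal L_q\Xi=d\mathcal H[\Xi,\Xi']+\mathcal H'\,\mathcal L_\eta\Xi .$$
Everything here is evaluated at $(\eta_*,\omega_0)$, and $\mathcal G',\mathcal H'$ are derivatives along $D_\infty$. The remainders are $O_p(T^{-1}+n^{-1/2})$, so no relation between $T$ and $n$ is needed.

By the implicit function theorem, $\mathcal L_\eta\partial_\omega D_\infty=\partial_\omega\eta_*$ and $\mathcal L_q\partial_\omega D_\infty=\partial_\omega\log q_*$. Both gradients are nonzero. Apply Lemma C.3 to $\mathcal L_\eta D_n(\cdot,\omega)$ and $\mathcal L_qD_n(\cdot,\omega)$. It yields
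$$b_{n,T}=\Theta_p(n^{-1/2}),\qquad |Z_n|=\Theta_p(1),\qquad \liminf_n\mathrm P(Z_n<0)>0 .\tag{12}$$
By definition, we also have
$$a_{n,T}=\Phi_T\big|e^{2TZ_n/\sqrt n}-1\big|.\tag{13}$$

*The cost of a displacement.* For $\eta\in\mathcal I_*$, let $b=|\eta-\eta_{\infty,T}|$ and $R=\phi_{\infty,T}(\eta)/\Phi_T-1$. We use (11).

- In the stationary case, $\ell_1''\asymp1$. Hence $\log(1+R)\asymp Tb^2$.
- In the balanced case, $\phi_T''=\sum_j(4T^2\ell_j'^2+2T\ell_j'')e^{2T\ell_j}$. This is positive on $\mathcal I_*$, and of order $T^2\Phi_T$ when $Tb\le1$. Hence $R\asymp T^2b^2$ for $Tb\le1$, and $R\ge c$ otherwise.
- In the cancelling case, $\alpha'$ is bounded away from zero, and $\alpha$ is exponentially small at $\eta_{\infty,T}$. When $Tb=o(1)$, the term $2\alpha'^2e^{2T\ell_1}$ dominates $\phi_T''$, so $R\asymp Q^{2T}b^2$.

In the cancelling case, suppose $T/\log n\to\infty$. Then (12) gives $|\alpha(\eta_{n,T})|=\Theta_p(n^{-1/2})=e^{o_p(T)}$. So (11) gives $\phi_{\infty,T}(\eta_{n,T})^{1/(2T)}\to|r_1|=Qq_*$.

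*The thresholds.* By passing to subsequences, we may assume that $T/\sqrt n$ tends to zero or is bounded below.

If it tends to zero, then (12) and (13) give $a_{n,T}/\Phi_T=\Theta_p(T/\sqrt n)$. In the three cases, $c_{n,T}/a_{n,T}$ is therefore
$$\Theta_p(n^{-1/2}),\qquad\Theta_p(T/\sqrt n),\qquad\Theta_p\big(Q^{2T}/(T\sqrt n)\big),$$
which agrees with the table.

If it is bounded below, then $\Phi_T/a_{n,T}=O_p(1)$. In the stationary case with $T=o(n)$, we have $c_{n,T}/\Phi_T=\Theta_p(T/n)\to0$, so transfer is fast. In every remaining case, the estimates above give $\Phi_T/c_{n,T}=O_p(1)$. But $a_{n,T}\le\Phi_T$ on the event $Z_n<0$, whose probability is bounded below. So transfer is not fast. ∎

### E.2 Proof of Corollary 3.5

By Proposition B.3, $\phi_{\infty,T}\to\phi_*$ in $C^3(\mathcal U)$. By Theorem 3.3, $\phi_{n,T}-\phi_{\infty,T}=O_p(n^{-1/2})$ in $C^3(\mathcal U)$, uniformly in $T$.

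Both minimizers therefore converge to the minimizer $\eta_*$ of $\phi_*$, near which the curvature is bounded above and below. The mean value theorem gives $b_{n,T}=O_p(n^{-1/2})$, and Taylor's formula gives $c_{n,T}=O_p(n^{-1})$. Moreover,
$$\phi_{n,T}(\eta_{n,T})-\Phi_T=(\phi_{n,T}-\phi_{\infty,T})(\eta_*)+o_p(n^{-1/2}).$$
By Lemma C.3, this has exact order $n^{-1/2}$. ∎

## Appendix F. Proof of Theorem 3.6

### F.1 Reduction to linear networks, and the balanced type

Assumption 3.2 is open in the problem. Indeed, regularity is open, and $D_\infty$ varies continuously in $C^k$. The simple root $\eta_*$ and all strict inequalities persist. By Lemma D.2, this root remains the unique minimizer of $q$ near $\eta_*$, and Lemma D.1 excludes the rest of $\mathcal I$.

Put $\sigma_s(z)=\sigma(sz)/s$, which converges to the identity as $s\to0$. The $\sigma$-network with data $(sx_a,sy)$ and learning rate $\eta/s^2$ has exactly the weights of the $\sigma_s$-network with data $(x_a,y)$ and learning rate $\eta$. Its loss is $s^2$ times as large. It therefore suffices to give one example of each type with $\sigma=\mathrm{id}$. In that case, for $\nu=1$,
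$$(K_0)_{ab}=x_a^\top x_b+\frac Ld\,x_a^\top M^2x_b .\tag{14}$$

For the balanced type, take orthogonal inputs with $K_0=\operatorname{diag}(k_1,k_2)$ and $k_1>k_2>0$. Let $y=\epsilon(1,1)$. At $\epsilon=0$ nothing moves, so every $\eta\in(0,\eta_c)$ is regular.

Dividing $\chi_0$ by $\epsilon$ does not affect the type, and the resulting triple tends to $(-(1,1),\,I-\eta K_0/2,\,0)$. This limit has a balanced optimum, with
$$\eta_*=\frac4{k_1+k_2},\qquad q_*=\frac{k_1-k_2}{k_1+k_2}.$$
Stretching $M$ along $x_1$ changes only $k_1$, so both gradients are nonzero. Any small $\epsilon>0$ gives an example.

### F.2 The cancelling type

*The first step.* Let $x^l(\cdot)$ be the initial linear feature maps, and let $g^l$ be the initial backward vectors. A control $z$, with $p=\sum_bz_bx_b$, adds $g^1p^\top$ to $U$, adds $g^l\otimes x^{l-1}(p)$ to $W^l$, and adds $x^L(p)$ to $v$.

In the limit, vectors linear in $\tilde U$ are orthogonal to vectors linear in $\tilde v$. By induction over the layers, the new feature $x^l(x)$ is the old one plus an orthogonal vector that is bilinear in $(x,p)$. The new $g^l$ is the old one plus an orthogonal vector that is linear in $p$.

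Hence $F_0(z)=K_0z$; this one-step linearity was observed by Hayou (2026). Moreover, by rotation invariance at $\omega_0$,
$$\mathcal K_0(z)_{ab}=(K_0)_{ab}+c_1|p|^2x_a^\top x_b+c_2(p^\top x_a)(p^\top x_b)+O(|z|^4).$$
Here $c_1\ge0$. Also $c_2>0$, because $x^1(x)$ gains $g^1p^\top x$.

*The data.* Let $\hat y=(1,1)$ and $y=\epsilon\hat y$. Choose inputs with $K_0/m=I+\epsilon^2S$, for a symmetric $S$ specified below, and write $\eta=1+\epsilon^2\tau$. For bounded $\tau$, the formulas above give
$$K_1/m=I+\epsilon^2(S+S_0)+O(\epsilon^4),\qquad \chi_1=\epsilon^3(\tau I+S)\hat y+O(\epsilon^5).$$
The matrix $S_0$ does not depend on $S$, and $S_0\hat y=\mu\hat y$ with $\mu>0$. Choose $S=\operatorname{diag}(c,0)-S_0$ with $c=3\mu/4$.

At $\epsilon=0$, every $\eta\in(0,2)$ is regular. So for any compact $\mathcal I\subset(0,2)$ with $1$ in its interior, Proposition B.3 applies uniformly for small $\epsilon$. For bounded $\tau$ and $t\ge1$, it gives $|u_t|\le C\rho^t\epsilon^3$. By (9), $K_*-K_1=O(\epsilon^3)$ and $E_t=O(\epsilon^3\varrho^t)$.

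These bounds also hold for derivatives in $\tau$, and in $\tilde M$ when $M=I+\epsilon^2\tilde M$. Consequently, in $C^k$ on bounded sets of $\tau$,
$$\big(\epsilon^{-3}\chi_1,\ \epsilon^{-2}B,\ (\epsilon^{-2}E_{t+1})_{t\ge0}\big)\longrightarrow\big((\tau+c-\mu,\ \tau-\mu),\ -\operatorname{diag}(\tau+c,\tau),\ 0\big).$$
This shift and rescaling multiply $q$ by $\epsilon^{-2}$ and preserve the type.

*The optimum.* The decay factor of the limit is $\max(|\tau+c|,|\tau|)\ge3\mu/8$, except at two points. At $\tau=\mu$ it equals $7\mu/4$. At $\tau_*=\mu-c$, the slower mode has a simple zero of its amplitude, and the decay factor is $\mu-c=\mu/4$.

So $\tau_*$ is the unique minimizer, and it is cancelling with $Q=4$. By (14), a suitable $\tilde M$ varies $c$. This changes both $\tau_*$ and the optimal decay factor at a nonzero rate. All of this persists for small $\epsilon$ on any fixed window $|\tau|\le R$ with $R>\mu$.

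It remains to exclude $|\tau|>R$. The symmetry $v\mapsto-v$ makes $\bar K_t$ even in $y$, and Proposition B.3 bounds its second $y$-derivatives uniformly. Hence $|\bar K_t/m-I|\le C\epsilon^2$ for all $t$ and all $\eta\in\mathcal I$. Every factor in (2) then has smallest singular value at least $(R-C)\epsilon^2$. For large $R$, this exceeds $q_*$.

### F.3 The stationary type

Let $L=1$. Take $x_1=\mathbf e_1$ and $x_2=\delta\mathbf e_2$, where $\mathbf e_1,\mathbf e_2$ are standard basis vectors. Let $y=(\epsilon,y_2)$ and $\tilde\eta=\eta/2$. We choose $\epsilon$, then $\delta$, then $y_2$ small.

*Reduction at $y_2=0$.* In the limit, $U\mathbf e_2$ stays orthogonal to $U\mathbf e_1$ and $v$, so the second residual stays zero. Put $A=\|U\mathbf e_1\|^2$, $V=\|v\|^2$, $f=\langle U\mathbf e_1,v\rangle$ and $z=-\tilde\eta(f-\epsilon)$. One step is
$$f^+=f+z(A+V)+z^2f,\qquad A^+=A+2zf+z^2V,\qquad V^+=V+2zf+z^2A .$$
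Initially $A_0=1/d$, $V_0=1$ and $f_0=0$. The kernel is $\operatorname{diag}(A+V,\ \delta^2(1/d+V))$.

Let $V_*$ be the terminal value of $V$. We first show that $\Psi=\tilde\eta(1/d+V_*)$ has a unique nondegenerate maximum.

*Near the threshold.* Put $k_0=1+1/d$, $\eta_0=2/k_0$ and $\vartheta=V_0/k_0>1/2$. Write
$$\tilde\eta=\frac{2+\epsilon\tau}{k_0},\qquad(f-\epsilon,\ A-A_0,\ V-V_0)=\epsilon(s,a,b),\qquad\beta=\tau+\eta_0(a+b).$$
On bounded sets, one step gives $s^+=-s(1+\epsilon\beta+O(\epsilon^2))$. The terms linear in $s$ in the updates of $a$ and $b$ therefore cancel to leading order over two steps:
$$s^{++}=s\big(1+2\epsilon\beta+O(\epsilon^2)\big),\qquad (a,b)^{++}=(a,b)-2\epsilon\eta_0^2s^2(A_0,V_0)+O(\epsilon^2|s|).\tag{15}$$
This is an Euler scheme with step $2\epsilon$ for
$$\dot s=\beta s,\qquad\dot\beta=-2\eta_0^2s^2,\qquad\eta_0\dot b=\vartheta\dot\beta,\qquad s(0)=-1,\quad\beta(0)=\tau .$$
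The flow conserves $\beta^2+2\eta_0^2s^2$. Hence $s\to0$ and $\beta\to-\sqrt{\tau^2+2\eta_0^2}$.

Fix $R$. Choose a time at which $|s|$ is small and $\beta<-\eta_0$ for all $\tau\in[-R,R]$. Up to this time, the scheme converges uniformly on a complex neighborhood of $[-R,R]$. Afterwards, as long as $\operatorname{Re}\beta\le-\eta_0/2$, (15) contracts $|s|$ by a factor $1-c\epsilon$. The remaining change of $(a,b)$ is thus $O(|s|^2+\epsilon|s|)$, which preserves that inequality.

So the terminal values are holomorphic and uniformly bounded in $\tau$. Taking the chosen time large shows that, for real $\tau$, they converge to those of the flow. By Vitali's theorem,
$$\frac{\Psi-2}\epsilon\longrightarrow(1-\vartheta)\tau-\vartheta\sqrt{\tau^2+2\eta_0^2}$$
on $[-R,R]$, with all derivatives. Since $1/2<\vartheta<1$, the limit has a unique nondegenerate maximum, at some $\tau_*>0$. Moreover, the terminal value of $\tilde\eta(A+V)$ is less than two.

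*Smaller learning rates.* Fix any lower endpoint $\eta_\ell>0$, and suppose $g=2-\tilde\eta k_0\ge R\epsilon$. As long as $A$ and $V$ have moved by at most a small multiple of $g$, the residual contracts by a factor $1-cg$. Its absolute values then sum to at most $C\epsilon/g$. So $A$ and $V$ move by at most $C\epsilon^2/g\le Cg/R^2$.

For large $R$, this closes the induction and gives $\Psi\le2-R\epsilon/2$, which is below the maximum. Take $\mathcal I=[\eta_\ell,\ 2(2+R\epsilon)/k_0]$ and fix a small $\epsilon$.

For small $\delta$, all of $\mathcal I$ is regular by Proposition 2.3, and the eigenvalue of largest modulus is $r_1=1-\delta^2\Psi$ throughout. It has a unique nondegenerate minimum, located beyond $\eta_c=4/k_0$.

Stretching $M$ along $\mathbf e_2$ by a factor $1+\kappa$ replaces $1/d$ in $\Psi$ by $(1+\kappa)^2/d$ and leaves $V_*$ unchanged. So $\partial_\kappa r_1\ne0$ and $\partial_\kappa r_1'\ne0$. These give the two gradient conditions.

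*The amplitude.* At $y_2=0$ we have $\alpha_1=0$, so we differentiate in $y_2$. Let $P$ and $O$ be the $y_2$-derivatives of $\langle U\mathbf e_2,v\rangle$ and $\langle U\mathbf e_2,U\mathbf e_1\rangle$. The derivative of the second residual is $Y=\delta P-1$, and
$$P^+=P+zO-\tilde\eta\delta Y(1/d+V+zf),\qquad O^+=O+zP-\tilde\eta\delta Y(f+zV).$$
We have $|z_t|+|V_t-V_*|\le C\rho^t$, uniformly on $\mathcal I$ and independently of $\delta$. Gronwall's inequality gives $|P_t|+|O_t|\le C(1+C\delta)^t$. Hence
$$|Y_{t+1}-r_1Y_t|\le C\delta\rho^t(1+C\delta)^t .$$
For small $\delta$, it follows that $\partial_{y_2}\alpha_1=\lim_tr_1^{-t}Y_t$ lies within $C\delta$ of $-1$, uniformly on $\mathcal I$.

For small $y_2\ne0$, the amplitude $\alpha_1$ therefore vanishes nowhere on $\mathcal I$, and $q=r_1$. Regularity, the unique nondegenerate minimum and the gradient conditions persist by continuity. The optimum is stationary. ∎
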